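# Information-Directed Sampling Attains Its Regret Bound with Θ(H + log log T) Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The information ratio gives a single regret bound for a wide range of bandit problems. If the ratio is at most $\Gamma$ and the prior has entropy at most $H$, information-directed sampling has Bayesian regret $O(\sqrt{\Gamma HT})$ over $T$ rounds. This bound relies on updating the policy after every observation. We determine how many rounds of feedback it actually requires.

For every finite model class, with arbitrary side observations and information measured in squared Hellinger distance, we give an algorithm that attains regret $O(\sqrt{\Gamma HT})$ with $O(H+\log\log T)$ batches in expectation. The batch count depends on neither $\Gamma$ nor the number of actions, and a matching lower bound holds already for Gaussian bandits. The result extends to worst-case regret under a bound on the decision-estimation coefficient. Finally, we show that the entropy must be that of the model. The analogous bound in terms of the entropy of the optimal action can require $\Omega(T/\log^2T)$ batches, even when that entropy is $O(\log T)$.

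## 1 Introduction

In a bandit problem, a learner repeatedly chooses an action and observes its outcome, with the aim of earning nearly as much as the best action would. Russo and Van Roy (2016, 2018) showed that many such problems can be analyzed through one quantity, the *information ratio*, which compares the squared regret of a decision with the information that it yields. Since the total information is at most the entropy $H$ of the prior, a policy that keeps the ratio below $\Gamma$ has regret at most $\sqrt{\Gamma HT}$. Information-directed sampling (IDS) minimizes the ratio in every round. The closely related decision-estimation coefficient (DEC) underlies a general theory of interactive learning that includes episodic reinforcement learning (Foster et al., 2021).

These guarantees assume immediate feedback. In clinical trials, laboratory screening and deployed recommendation systems, actions are instead committed in *batches*, and outcomes arrive only when a batch ends. The usual argument then breaks down. Observations within a batch can be redundant, so regret keeps accumulating after information has stopped growing.

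**Learning with limited adaptivity.** Existing guarantees are mainly of two kinds.

- **Batched algorithms for particular classes.** For multi-armed, linear and kernel bandits, $O(\log\log T)$ batches give nearly optimal regret (Perchet et al., 2016; Gao et al., 2019; Ruan et al., 2021; Li and Scarlett, 2022). These algorithms use experimental designs specific to the class.

- **Guarantees for classes of small eluder dimension.** Here the number of policy switches can be bounded in terms of the dimension and $\log T$ (Kong et al., 2021; Xiong et al., 2024). The learner still monitors every outcome to decide when to switch. With $B$ batches fixed in advance, Xiong et al. (2024) obtain regret $\widetilde O(\sqrt T+T/B)$, suppressing class-dependent factors.

Neither approach covers a class about which only an information-ratio bound is known. This leaves a basic question:

<p align="center"><i>How many batches are needed to attain the information-ratio regret bound?</i></p>

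### 1.1 Our contributions

We answer this question up to constant factors. In the worst case over model classes and priors, the expected number of batches needed for regret $O(\sqrt{\Gamma HT})$ is

$$\Theta\big(H+\log\log T\big).$$

Theorem 1 gives the upper bound and Theorem 2 gives the lower bound. Thus the information ratio governs the cost of exploration, but does not enter the required depth of interaction. Corollary 1 gives a worst-case version, in which the regret bound of Foster et al. (2021) for a finite class $\Theta$ with DEC of order $1/\lambda$ is attained with $O(\log|\Theta|+\log\log T)$ batches. Proposition 1 shows that no comparable result holds when information is measured about the optimal action.

The algorithm has three ingredients.

1. A policy built around an action-wise *geometric median* of the models remains efficient until the posterior has moved by a constant amount.
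2. Each change of policy can be encoded by a *single bit*, with only $O(H)$ changes in expectation. All future policies therefore lie on a known tree of bounded degree.
3. Policies are *probed before they are needed*. The $\log\log T$ cautious steps needed to scale up a new policy then overlap with work on earlier policies. This makes the two terms in the bound add rather than multiply.

### 1.2 Other related work

**Information-theoretic regret analysis.** Information ratios have been applied to partial monitoring (Lattimore and Szepesvári, 2019), convex bandits (Lattimore, 2020) and large action sets (Dong and Van Roy, 2018). These analyses are fully sequential. Our policies solve a minimax problem of the kind used in the estimation-to-decisions algorithm of Foster et al. (2021), with a median in place of their estimated model.

**Batched Bayesian algorithms.** Kalkanli and Özgür (2021) and Karbasi et al. (2021) study batched Thompson sampling. For multi-armed bandits, they obtain worst-case batch counts of order $|\mathcal A|\log T$, where $\mathcal A$ is the action set. We are not aware of an earlier batch bound in terms of entropy under an information-ratio assumption alone.

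**Techniques.** Exploring against a majority-vote hypothesis is classical in exact learning (Littlestone, 1988; Hegedüs, 1995). Minsker (2015) develops the robustness of the geometric median in Hilbert spaces. Our doubly exponential time grid is a variant of those of Cesa-Bianchi et al. (2013) and Perchet et al. (2016). Cai and Li (2026) bound an expected number of adaptive rounds by an entropy and track batch sizes with a dyadic envelope, in the setting of parallel decoding. We use accounting of both kinds. Our lower bound combines a noisy binary search problem (see Karp and Kleinberg, 2007) with the multiscale argument of Perchet et al. (2016) and Gao et al. (2019).

### 1.3 Notation

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H(\cdot)$, $I$ and $\mathsf{KL}$. For a distribution $\rho$ over models, $\mathbb E_\rho$ averages over $\theta\sim\rho$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

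## 2 Preliminaries

**Bandit model.** Let $\Theta$ be a finite set of models and $\mathcal A$ a finite set of actions. Under model $\theta$, action $a$ produces an independent observation $Y$ with density $p_{\theta,a}$. The observation includes a reward with mean $f_\theta(a)\in[0,1]$ and variance at most $1$. It may include anything else, such as the trajectory of an episode. Set
$$f^\star_\theta=\max_a f_\theta(a),\qquad \Delta_\theta(a)=f^\star_\theta-f_\theta(a),\qquad \Delta_\rho(a)=\mathbb E_\rho\Delta_\theta(a).$$
A *policy* $\pi$ is a distribution over actions, and functions of actions are extended linearly to policies. A *sample from $\pi$* is an action drawn from $\pi$ together with its observation.

**Batched protocol.** The model $\theta$ is drawn from a known prior $\nu$, which we may take to have full support. In each batch, the learner chooses a finite sequence of actions using earlier batches and its own randomness. It then receives all of their observations. Batch sizes may be chosen adaptively. After $T\ge3$ actions, the regret is $\mathsf{Reg}=\sum_{t\le T}\Delta_\theta(A_t)$, and $B$ denotes the number of batches used.

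**Information ratio.** The functions $\psi_{\theta,a}=\sqrt{p_{\theta,a}}$ are unit vectors spanning a finite-dimensional subspace $\mathbb V$ of $L^2$. The Hellinger information gain of action $a$ is
$$G_\rho(a)=\mathbb E_\rho\|\psi_{\theta,a}-\mathbb E_\rho\psi_{\theta,a}\|^2=1-\|\mathbb E_\rho\psi_{\theta,a}\|^2 .$$
Let $p_{\rho,a}=\mathbb E_\rho p_{\theta,a}$, and let $I_\rho(a)$ be the mutual information between $\theta\sim\rho$ and the observation. Since KL divergence dominates squared Hellinger distance,
$$G_\rho(a)\le\mathbb E_\rho\|\psi_{\theta,a}-\sqrt{p_{\rho,a}}\|^2\le I_\rho(a).\tag{1}$$

**Assumption 1.** There is $\Gamma\ge1$ such that every distribution $\rho$ on $\Theta$ admits a policy $\pi$ with $\Delta_\rho(\pi)^2\le\Gamma G_\rho(\pi)$.

We use only the following consequence of the AM–GM inequality:
$$\min_\pi\{\Delta_\rho(\pi)-\lambda G_\rho(\pi)\}\le\frac{\Gamma}{4\lambda}\qquad\text{for all }\rho\text{ and all }\lambda>0.\tag{2}$$
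The assumption relates to the standard ones as follows.

- *Gaussian bandits.* Suppose $Y\sim N(f_\theta(a),1)$. For independent $\theta,\theta'\sim\rho$,
$$G_\rho(a)=\mathbb E\big[1-e^{-(f_\theta(a)-f_{\theta'}(a))^2/8}\big]\ge\tfrac19\,\mathbb E(f_\theta(a)-f_{\theta'}(a))^2=\tfrac29\mathrm{Var}_\rho f_\theta(a).\tag{3}$$
Since $I_\rho(a)\le\frac12\mathrm{Var}_\rho f_\theta(a)$, the Hellinger and Shannon ratios agree within a factor $9/4$.

- *Bounded rewards.* If rewards lie in $[0,1]$, then $|f_\theta(a)-f_{\theta'}(a)|\le\|\psi_{\theta,a}-\psi_{\theta',a}\|$, so $\mathrm{Var}_\rho f_\theta(a)\le G_\rho(a)$. Any ratio bound proved through posterior variances therefore implies Assumption 1.

- *Bounded DEC.* Suppose that for all $\rho$ and $\lambda>0$,
$$\min_\pi\max_\theta\Big\{\Delta_\theta(\pi)-\lambda\sum_a\pi(a)\|\psi_{\theta,a}-\sqrt{p_{\rho,a}}\|^2\Big\}\le\frac d\lambda,\tag{4}$$
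where $d\ge1$. By convexity of squared Hellinger distance, the middle term of (1) is at most $2G_\rho(a)$. Hence (2) holds with $\Gamma=8d$.

## 3 Main results

We first describe the algorithm and its guarantee. We then give the lower bound and examine the choice of learning target.

### 3.1 Batched information-directed strategy

Fix $H\ge\max\{1,H(\nu)\}$ and put $R=\sqrt{\Gamma HT}$. Let $b_k=2^{(3/2)^k}$ for $k\ge0$, and let $K$ be the largest integer with $b_K\le2T$. The algorithm runs through phases $k=K,K-1,\dots,0$, with parameters
$$T_k=\lceil2T/b_k\rceil,\qquad\lambda_k=\sqrt{\Gamma T_k/H},\qquad\beta_k=2^{-k}R/H .$$

**Median policies.** Given a distribution $w$ on $\Theta$ and $\lambda>0$, choose for each action a geometric median
$$z_a\in\arg\min_{z\in\mathbb V}\mathbb E_w\|\psi_{\theta,a}-z\|.$$
The *median policy* solves the linear program
$$\pi\in\arg\min_{\pi'}\max_\theta\Big\{\Delta_\theta(\pi')-\lambda\sum_a\pi'(a)\|\psi_{\theta,a}-z_a\|^2\Big\}.\tag{5}$$
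Ties are broken by a fixed measurable rule. The associated *directions* are
$$u_\theta=\frac{x_\theta}{\|x_\theta\|},\qquad\text{where }x_\theta=\big(\sqrt{\pi(a)}\,(\psi_{\theta,a}-z_a)\big)_{a\in\mathcal A}\in\mathbb V^{\mathcal A},$$
with $u_\theta=0$ if $x_\theta=0$. For $g\in\mathbb V^{\mathcal A}$, define two updated distributions by
$$w^\pm(\theta)\propto w(\theta)\exp(\pm\eta\langle g,u_\theta\rangle),\qquad\eta=1/100.\tag{6}$$

**Policy tree.** Each node $v$ of the tree has a label $(w,k,j)$ and an independent standard Gaussian vector $g_v$. Its policy $\pi_v$ and directions $u_\theta$ are those of $(w,\lambda_k)$. Its *cap* is $\kappa_v=2^{-j}T_k$. The root has label $(\nu,K,0)$. A node has at most four children:

- $(w^+,k,j+1)$ and $(w^-,k,j+1)$, computed from (6) with $g=g_v$;
- $(w,k,j-1)$, if $j\ge1$;
- $(w,k-1,j)$, if $k\ge1$.

The tree does not depend on any observation, and its nodes can be generated as needed.

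**Guide.** The *guide* is a sequential procedure that the learner simulates internally. It starts at the root and maintains the posterior $\rho$ given the samples that it has read. At a node $v$ with label $(w,k,j)$, it repeatedly applies the first rule whose condition holds.

1. If it has read $T_k$ samples in phase $k$, it moves to the child $(w,k-1,j)$, or stops if $k=0$.
2. If $\|\mathbb E_\rho u_\theta-\mathbb E_wu_\theta\|>1/8$, it moves to the child $(w^\sigma,k,j+1)$, where $\sigma$ is the sign of $\langle g_v,\mathbb E_\rho u_\theta-\mathbb E_wu_\theta\rangle$.
3. If it has read at least $\kappa_v$ samples at $v$, it moves to the child $(w,k,j-1)$.
4. Otherwise, it reads one sample from $\pi_v$ and updates $\rho$.

Rule 3 is never applied when $j=0$, because Rule 1 takes precedence. For $k<K$, the *benchmark* $c_k$ is the average reward read during the preceding phase $k+1$. We set $c_K=0$.

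**Batching.** Every node $v$ stores a reward estimate and an error scale $(\hat f_v,\delta_v)$, initially $(0,1)$. While the guide is in phase $k$ at a node with cap $\kappa$, define for any node $v$
$$U(v)=(c_k-\hat f_v)_++\delta_v,\qquad m(v)=\min\{\beta_k/U(v),\ \kappa\}.\tag{7}$$
Here $U(v)$ is a cautious estimate of the regret of $\pi_v$, and $m(v)$ is the number of samples that the budget $\beta_k$ allows.

> **Algorithm 1: Batched information-directed sampling**
>
> Each time the guide arrives at a node $v_i$, starting with the root $v_0$:
>
> 1. **Probe batch.** In a single batch, for every $0\le s\le K$ and every descendant $v$ at distance $s$ from $v_i$, take $n=\lfloor8^{-s}m(v)\rfloor$ samples from $\pi_v$. Overwrite $(\hat f_v,\delta_v)$ with their average reward and $n^{-1/2}$, or with $(0,1)$ if $n=0$. The guide does not read these samples.
> 2. **Main batches.** Recompute $m(v_i)$. Whenever the guide requests a sample and no unread one remains, play a batch of $\lceil m(v_i)\rceil$ samples from $\pi_{v_i}$.
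> 3. When the guide leaves $v_i$, discard the unread samples.
>
> Stop once $T$ actions have been played, truncating the last batch if necessary.

### 3.2 Theoretical guarantee

The following theorem is proved in Section 4.

**Theorem 1.** *Suppose Assumption 1, or just (2), holds. For every prior $\nu$ and every $H\ge\max\{1,H(\nu)\}$, Algorithm 1 satisfies*
$$\mathbb E[\mathsf{Reg}]\lesssim\sqrt{\Gamma HT}\qquad\text{and}\qquad\mathbb E[B]\lesssim H+\log\log T .$$

Two features deserve comment.

- *No logarithmic loss.* The regret is within an absolute constant of the fully sequential bound.
- *Rare switching.* If outcomes may be monitored continuously, one can run the guide alone, starting in phase $0$. Steps 1 and 2 of the proof show that it has regret $O(\sqrt{\Gamma HT})$ and changes its randomized policy $O(H)$ times in expectation, for every $T$.

Minimax duality turns Theorem 1 into a guarantee for every model.

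**Corollary 1.** *Suppose (2) holds and $|\Theta|\ge2$. There is an algorithm that, under every $\theta\in\Theta$, has expected regret $O(\sqrt{\Gamma T\log|\Theta|})$ and uses $O(\log|\Theta|+\log\log T)$ batches in expectation. Under the DEC condition (4), its regret is $O(\sqrt{dT\log|\Theta|})$.*

*Proof.* Take $H=\max\{1,\log|\Theta|\}$. Assign to each algorithm the vector with coordinates
$$\frac{\mathbb E[\mathsf{Reg}\mid\theta]}{R}+\frac{\mathbb E[B\mid\theta]}{H+\log\log T},\qquad\theta\in\Theta.$$
These vectors form a convex set, since algorithms can be mixed. By Theorem 1, for every prior one of them has prior average at most an absolute constant $C$. If none had all coordinates below $C+1$, a separating hyperplane would give a prior under which every vector has average at least $C+1$. This is a contradiction. ∎

**Remark 1.** An infinite class can be replaced by a finite subclass that approximates each model, at every action, within $T^{-2}$ in total variation and $T^{-1}$ in mean reward. By coupling, this changes the expected regret and batch count in Corollary 1 by $O(1)$.

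### 3.3 Matching lower bound

Both terms in the batch bound are necessary, even when the information ratio is an absolute constant. The proof is in Appendix B.

**Theorem 2.** *For every $C\ge1$ there is $c>0$ with the following property. For all $H\ge5$ and $T\ge16C^2H$, there is a Gaussian bandit problem satisfying Assumption 1 with $\Gamma=72$, and a prior of entropy at most $H$, on which every algorithm with $\mathbb E[\mathsf{Reg}]\le C\sqrt{HT}$ has*
$$\mathbb E[B]\ge c\,(H+\log\log T).$$

### 3.4 Effect of learning target

Russo and Van Roy (2016, 2018) primarily measure information about the optimal action $A^\star$. Let $G^\star_\rho$ be defined like $G_\rho$, using the conditional laws of the observation given $A^\star$. If every $\rho$ admits a policy with $\Delta_\rho(\pi)^2\le\Gamma^\star G^\star_\rho(\pi)$, their argument gives sequential regret at most $\sqrt{\Gamma^\star H(A^\star)T}$. This version of the bound cannot be attained with few batches. The proof is in Appendix C.

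**Proposition 1.** *For all integers $T\ge3$ and $1\le B_0\le T$, there is a finite problem with $\Gamma^\star=1$, in which $A^\star$ takes at most $T^{O(1)}$ values, and a prior under which every algorithm with $\mathbb E[B]\le B_0$ has*
$$\mathbb E[\mathsf{Reg}]\gtrsim\frac{T}{\sqrt{B_0\log T}}.$$

Sequential IDS has regret $O(\sqrt{T\log T})$ on all of these problems. Matching it within a constant factor requires $\Omega(T/\log^2T)$ batches in the worst case. Since $G^\star_\rho$ is at most the mutual information about $A^\star$, the same conclusion holds for the Shannon ratio.

## 4 Analysis

This section proves Theorem 1, using three lemmas whose proofs are in Appendix A.

### 4.1 Preliminary facts

**Removing the truncation.** The guide reads at least $T_0=T$ samples, and all gaps are nonnegative. It therefore suffices to bound the regret and batch count of the process that continues until the guide stops.

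**Parameters.** Put $\varepsilon=R/T$. We will use
$$\frac{2T}{b_k}\le T_k\le\frac{4T}{b_k}\quad(k\le K),\qquad b_{k+1}=b_k^{3/2},\qquad b_K\ge\sqrt T,\qquad\beta_0\varepsilon=\Gamma,\qquad\frac{\Gamma T}{\beta_0^2}=H.\tag{8}$$
Moreover, $K\lesssim1+\log\log T$ and $\sum_{k\ge0}4^kb_k^{-1/4}<\infty$.

**Dependence structure.** Given $\theta$ and the tree, attach to each node $v$ an independent infinite sequence of samples from $\pi_v$. Let the main batches at $v$ take successive entries of this sequence. The run of the guide is then a function of the tree and these sequences, and is unaffected by the probes and batch sizes.

The *history* of the guide consists of the samples it has read and the vectors $g_v$ of the nodes it has left. Given this history, $\theta$ has law $\rho$. The Gaussian vector of the current node is independent of $\theta$ and the history.

Let $\mathcal G$ be generated by $\theta$, the tree and the complete run of the guide. Given $\mathcal G$, probe samples and unread samples are fresh samples from their policies. A reward drawn from a policy has variance at most $5/4$. Hence, at any fixed point of the run, each stored pair satisfies
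$$\mathbb E\big[|\hat f_v-f_\theta(\pi_v)|\ \big|\ \mathcal G,\delta_v\big]\le2\delta_v.\tag{9}$$
This includes the default pair $(0,1)$.

**Visits.** Let $v_0,v_1,\dots$ be the visited nodes. For visit $i$, let $k_i$ be its phase, $\kappa_i$ its cap, $\tau_i$ the number of samples read, and $\Delta_i=\Delta_\theta(\pi_{v_i})$. Rule 3 ensures $\tau_i\le\lceil\kappa_i\rceil$.

Let $M$ count the applications of Rule 2. We show below that it is finite almost surely. Since $j$ starts at zero and stays nonnegative, Rule 3 is applied at most $M$ times. Rule 1 is applied once per phase. Therefore
$$\#\{\text{visits}\}\le2M+K+1,\qquad\sum_i\beta_{k_i}\le(2M+2)\beta_0.\tag{10}$$

The caps satisfy the pathwise bound
$$\sum_{i:\,k_i=k}\kappa_i\le6T_k.\tag{11}$$
To see this, let $S_2$ and $S_3$ be the sums of the caps over visits in phase $k$ that end by Rules 2 and 3, respectively. A visit ending by Rule 3 reads at least as many samples as its cap, so $S_3\le T_k$. Rule 2 halves the cap and Rule 3 doubles it. The last cap of the phase is therefore at most $T_k-S_2/2+S_3$, which gives $S_2\le4T_k$. The last visit contributes at most another $T_k$.

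### 4.2 Proof of Theorem 1

**Step 1: Bound the regret of the guide.** A median policy is efficient for every posterior that passes the test in Rule 2.

**Lemma 1.** *Let $\pi$ and $u_\theta$ be the median policy and directions of $(w,\lambda)$. If $\|\mathbb E_\rho u_\theta-\mathbb E_wu_\theta\|\le1/8$, then*
$$\Delta_\rho(\pi)\le257\lambda G_\rho(\pi)+\frac\Gamma{4\lambda}.$$

This condition holds whenever the guide reads a sample. By (1) and the chain rule for mutual information, the expected sum of $G_\rho(\pi)$ over all samples read is at most $H(\nu)$. Writing $R_k=\sum_{i:k_i=k}\tau_i\Delta_i$, we obtain
$$\mathbb E[R_k]\le257\lambda_kH+\frac{\Gamma T_k}{4\lambda_k}\le258\sqrt{\Gamma HT_k}\lesssim R\,b_k^{-1/2}.\tag{12}$$

This also controls the benchmark error $e_k=|f^\star_\theta-c_k|$. The reward noises are martingale differences of variance at most one, so for $k<K$,
$$\mathbb E[e_k]\le\frac{\mathbb E[R_{k+1}]}{T_{k+1}}+\frac1{\sqrt{T_{k+1}}}\lesssim\varepsilon\sqrt{b_{k+1}}=\varepsilon b_k^{3/4}.\tag{13}$$
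The final bound also holds for $k=K$, since $e_K\le1$, $\varepsilon\ge T^{-1/2}$ and $b_{K+1}>2T$. In particular, the random variable
$$W=1+\sum_{k=0}^K\frac{e_k}{\varepsilon b_k}$$
is $\mathcal G$-measurable and satisfies $\mathbb E[W]\lesssim1$.

**Step 2: Charge the moves of the guide to entropy.** Rule 2 passes only one bit from the posterior to the weights. That bit is nevertheless enough for constant progress.

**Lemma 2.** *Let $w$ have full support, and suppose $\|\mathbb E_\rho u_\theta-\mathbb E_wu_\theta\|>1/8$. Let $g$ be standard Gaussian, and let $\sigma$ be the sign of $\langle g,\mathbb E_\rho u_\theta-\mathbb E_wu_\theta\rangle$. Then*
$$\mathbb E_g\,\mathbb E_\rho\log\frac{w^\sigma(\theta)}{w(\theta)}\ge\frac1{2000}.$$

Let $w_n$ be the weights after $\min\{n,M\}$ applications of Rule 2. By the dependence structure above, Lemma 2 applies conditionally on the history at each application. Thus
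$$0\le\mathbb E\log\frac1{w_n(\theta)}\le H(\nu)-\frac{\mathbb E\min\{n,M\}}{2000}.$$
Letting $n\to\infty$ gives
$$\mathbb E[M]\le2000H.\tag{14}$$
In particular, the guide stops almost surely.

**Step 3: Bound the regret of probes and discarded samples.** Consider visit $i$ in phase $k$, and any node $v$. We have
$$\Delta_\theta(\pi_v)\le e_k+(c_k-\hat f_v)_++|\hat f_v-f_\theta(\pi_v)|.$$
Multiplying by $m(v)$ and using (7) gives
$$m(v)\Delta_\theta(\pi_v)\le\kappa_ie_k+\beta_k+\beta_k\frac{|\hat f_v-f_\theta(\pi_v)|}{\delta_v}.$$
By (9), the conditional expectation of this quantity given $\mathcal G$ is at most $\kappa_ie_k+3\beta_k$.

There are at most $4^s$ descendants at distance $s$, and $\sum_s4^s8^{-s}\le2$. At most $\lceil m(v_i)\rceil-1\le m(v_i)$ samples are discarded. The probes and discarded samples of visit $i$ therefore have conditional expected regret at most $3(\kappa_ie_k+3\beta_k)$.

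Combining (10)–(14),
$$\mathbb E[\mathsf{Reg}]\le\sum_k\mathbb E[R_k]+18\sum_kT_k\,\mathbb E[e_k]+9\beta_0\,\mathbb E[2M+2]\lesssim R\sum_kb_k^{-1/4}+\beta_0H\lesssim R.$$
This proves the regret bound.

**Step 4: Show that the probes are accurate on arrival.** A node is probed during the visits to its ancestors. Each probe permits a larger one at the next visit, and the effect compounds doubly exponentially.

**Lemma 3.** *Let visit $i$ lie in phase $k$, and let $\delta_i$ be the error scale stored at $v_i$ after the probe batch of that visit. Then*
$$\beta_k\,\mathbb E[\delta_i\mid\mathcal G]\le200\,b_k^{1/4}\sqrt{\beta_k\Delta_i+\Gamma Wb_k+\beta_k^2/\kappa_i}.$$

Splitting the square root, and using AM–GM with $\Gamma W\ge1$, gives
$$\beta_k\,\mathbb E[\delta_i\mid\mathcal G]\lesssim\beta_k\Delta_i+\Gamma Wb_k^{3/4}+\beta_k^2/\kappa_i.\tag{15}$$

**Step 5: Count the batches.** Let $U_i$ be the value of $U(v_i)$ used for the main batches of visit $i$, and write $k=k_i$. By (9),
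$$\mathbb E[U_i\mid\mathcal G]\le\Delta_i+e_k+3\,\mathbb E[\delta_i\mid\mathcal G].\tag{16}$$

If $\kappa_i\le1$, the visit has at most one main batch. Suppose $\kappa_i>1$, so that $\tau_i\le2\kappa_i$. If the minimum in (7) is attained by the cap, there is again at most one main batch. Otherwise there are at most $1+\tau_iU_i/\beta_k$.

Let $B_i$ be the number of batches in visit $i$, including the probe batch. By (15) and (16), in all cases
$$\mathbb E[B_i\mid\mathcal G]\lesssim1+\frac{\tau_i(\Delta_i+e_k)}{\beta_k}+\frac{\tau_i\,\Gamma Wb_k^{3/4}}{\beta_k^2}.$$
The $\tau_i$ in phase $k$ sum to $T_k$. Using (8), (10) and (12)–(14),
$$\begin{aligned}\mathbb E[B]&\lesssim\mathbb E[M]+K+1+\sum_{k=0}^K\left(\frac{\mathbb E[R_k]+T_k\mathbb E[e_k]}{\beta_k}+\frac{\Gamma T_kb_k^{3/4}}{\beta_k^2}\right)\\&\lesssim H+K+H\sum_{k\ge0}4^kb_k^{-1/4}\\&\lesssim H+\log\log T.\end{aligned}$$
Theorem 1 follows. ∎

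## 5 Discussion

The information-ratio regret bound needs only $\Theta(H+\log\log T)$ rounds of feedback, where $H$ is the entropy of the model. The two learning targets, the model and the optimal action, enter the sequential analysis in the same way, but their batch complexities can differ exponentially.

The results have several limits. The batch bound holds in expectation and is optimal in the worst case over classes, while particular classes such as linear bandits need fewer batches. Algorithm 1 manipulates distributions over $\Theta$ explicitly, so an efficient version for large structured classes would need further ideas. Finally, for general observations our assumption concerns Hellinger information. We do not know whether a bound on the Shannon ratio alone gives the same conclusion when the two are not comparable.

## References

- Cai, C. and Li, G. (2026). Confidence-based decoding is provably efficient for diffusion language models under random ordering. arXiv preprint.
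- Cesa-Bianchi, N., Dekel, O., and Shamir, O. (2013). Online learning with switching costs and other adaptive adversaries. *NeurIPS*.
- Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Kalkanli, C. and Özgür, A. (2021). Batched Thompson sampling. *NeurIPS*.
- Karbasi, A., Mirrokni, V., and Shadravan, M. (2021). Parallelizing Thompson sampling. *NeurIPS*.
- Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. *SODA*.
- Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. F. (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv preprint.
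- Lattimore, T. (2020). Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Lear*. arXiv preprint.
- Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*.
- Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*.
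- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research*.
- Xiong, N., Wang, Z., and Yang, Z. (2024). A general framework for sequential decision-making under adaptivity constraints. *ICML*.

## A Proof of lemmas for Theorem 1

### A.1 Proof of Lemma 1

**A regret bound for every model.** For any $\rho'$ and any action $a$, we have $G_{\rho'}(a)\le\mathbb E_{\rho'}\|\psi_{\theta,a}-z_a\|^2$. By (2) and the minimax theorem for finite games, the value of (5) is at most $\Gamma/(4\lambda)$. Hence
$$\Delta_\theta(\pi)\le\lambda\|x_\theta\|^2+\frac\Gamma{4\lambda}\qquad\text{for every }\theta.\tag{17}$$

**The directions are balanced under $w$.** The subgradient optimality condition for $z_a$ provides vectors $\xi_{\theta,a}$ such that
$$\|\xi_{\theta,a}\|\le1,\qquad\mathbb E_w\xi_{\theta,a}=0,\qquad\psi_{\theta,a}-z_a=\|\psi_{\theta,a}-z_a\|\,\xi_{\theta,a}.$$
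The $a$-th block of $u_\theta$ is therefore $u_{\theta,a}=\|u_{\theta,a}\|\xi_{\theta,a}$.

Fix a unit vector $y=(y_a)_a$. By Cauchy–Schwarz and $\|u_\theta\|\le1$,
$$\langle y,u_\theta\rangle\le\Big(\sum_a\langle y_a,\xi_{\theta,a}\rangle_+^2\Big)^{1/2}.$$
Under $w$, the variable $\langle y_a,\xi_{\theta,a}\rangle$ has mean zero and absolute value at most $\|y_a\|$. Its positive part thus has mean at most $\|y_a\|/2$ and second moment at most $\|y_a\|^2/2$. Jensen's inequality gives $\mathbb E_w\langle y,u_\theta\rangle\le1/\sqrt2$. Since $y$ was arbitrary, $\|\mathbb E_wu_\theta\|\le3/4$.

**Balance implies information.** The hypothesis now gives $\|\mathbb E_\rho u_\theta\|\le7/8$. Let $\bar x=\mathbb E_\rho x_\theta$, and note that $\mathbb E_\rho\|x_\theta-\bar x\|^2=G_\rho(\pi)$. If $\bar x\ne0$, then
$$\Big\|u_\theta-\frac{\bar x}{\|\bar x\|}\Big\|\le\frac{2\|x_\theta-\bar x\|}{\|\bar x\|},$$
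including when $x_\theta=0$. Averaging over $\rho$ yields $1/8\le2\sqrt{G_\rho(\pi)}/\|\bar x\|$. In all cases, therefore,
$$\mathbb E_\rho\|x_\theta\|^2=\|\bar x\|^2+G_\rho(\pi)\le257G_\rho(\pi).$$
Averaging (17) over $\rho$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\bar u=\mathbb E_wu_\theta$ and
$$\Lambda_\pm=\log\mathbb E_w\exp(\pm\eta\langle g,u_\theta-\bar u\rangle).$$
By (6) and the choice of $\sigma$,
$$\mathbb E_\rho\log\frac{w^\sigma(\theta)}{w(\theta)}=\eta\,|\langle g,\mathbb E_\rho u_\theta-\bar u\rangle|-\Lambda_\sigma.$$
Jensen's inequality gives $\Lambda_\pm\ge0$, so $\Lambda_\sigma\le\Lambda_++\Lambda_-$. It also gives
$$\mathbb E_g\Lambda_\pm\le\log\mathbb E_w\exp(\eta^2\|u_\theta-\bar u\|^2/2)\le2\eta^2.$$
A standard normal variable has mean absolute value at least $3/4$. The expected gain is therefore at least $\frac3{32}\eta-4\eta^2\ge\frac1{2000}$. ∎

### A.3 Proof of Lemma 3

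All expectations in this proof are conditional on $\mathcal G$. Put
$$\beta=\beta_k,\qquad L=\beta\Delta_i+\Gamma Wb_k+\beta^2/\kappa_i,\qquad q_s=b_{k+s}/b_k,\qquad\ell=\min\{i,K\}.$$
The node $v_i$ is probed at visits $i-s$ for $s=\ell,\dots,0$. Let $\delta^{(s)}$ be its error scale after the probe at visit $i-s$. Set $\delta^{(\ell+1)}=1$ and $y_s=\beta\,\mathbb E[\delta^{(s)}]$.

**A recursion.** Let $k'=k_{i-s}$. Each move changes $k$ and $j$ by at most one, so $k\le k'\le k+s$. By (8) and the definition of $W$,
$$\beta_{k'}\ge2^{-s}\beta,\qquad\kappa_{i-s}\ge\frac{2^{-s}\kappa_i}{2q_s},\qquad\beta e_{k'}\le\Gamma Wb_kq_s.\tag{18}$$

For any $x>0$, a probe of size $\lfloor x\rfloor$ produces an error scale whose square is at most $2/x$. This includes the case $x<1$. If $U$ denotes the value of $U(v_i)$ just before the probe, then
$$(\delta^{(s)})^2\le2\cdot8^s\Big(\frac U{\beta_{k'}}+\frac1{\kappa_{i-s}}\Big).$$
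By (9), $\mathbb E[U]\le\Delta_i+e_{k'}+3\mathbb E[\delta^{(s+1)}]$. Jensen's inequality and (18) now give
$$y_s^2\le2\cdot16^s\Big(\beta\Delta_i+\Gamma Wb_kq_s+3y_{s+1}+\frac{2q_s\beta^2}{\kappa_i}\Big)\le6\cdot16^s(Lq_s+y_{s+1}).\tag{19}$$

**The initial value.** Since the guide starts in phase $K$, we have $k+\ell\ge K$. Hence
$$y_{\ell+1}=\beta\le\sqrt{\Gamma T}\le\Gamma b_K\le Lq_\ell.$$

**Solving the recursion.** Let $Q=Lb_k^{1/2}$. Since $L\ge1$ and $(3/2)^s-1\le2^{s-1}$ for all integers $s\ge0$, we have $Lq_s\le Q^{2^s}$. We claim that
$$y_s\le200\cdot16^s\,Q^{2^{s-1}},\qquad0\le s\le\ell+1.$$
The initial value proves the case $s=\ell+1$. If the claim holds at $s+1$, then (19) gives
$$y_s^2\le6\cdot16^s(1+3200\cdot16^s)\,Q^{2^s}\le200^2\cdot256^s\,Q^{2^s}.$$
The claim follows by backward induction. At $s=0$ it reads $y_0\le200\sqrt Q$, as required. ∎

## B Proof of Theorem 2

We give one instance for each term.

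### B.1 The entropy term

Let $n=\lfloor e^H\rfloor$ and $\Theta=\mathcal A=[n]$, with the uniform prior. Put $\epsilon=2C\sqrt{H/T}\le1/2$ and
$$f_\theta(a)=\epsilon\big(2\cdot\mathbf 1\{a\le\theta\}-\mathbf 1\{a<\theta\}\big).$$
Thus the mean is $\epsilon$, $2\epsilon$ or $0$ according as $a<\theta$, $a=\theta$ or $a>\theta$.

**Information ratio.** Given $\rho$, let $a$ be a median of $\rho$ and $p=\rho(a)$. The masses $l$ and $r$ on its two sides are at most $1/2$. Two independent models have different means at $a$ with probability
$$1-l^2-r^2-p^2\ge(1-p)/2.$$
By (3), $G_\rho(a)\ge\epsilon^2(1-p)/18$. Since $\Delta_\rho(a)\le2\epsilon(1-p)$, Assumption 1 holds with $\Gamma=72$.

**Information in one batch.** Fix any posterior and any batch $a_1,\dots,a_m$. Define
$$Z(\theta)=\big(\lfloor\epsilon^2\#\{t:a_t<\theta\}\rfloor,\ \lfloor\epsilon^2\#\{t:a_t\le\theta\}\rfloor\big).$$
Both coordinates are nondecreasing in $\theta$, so $Z$ takes at most $1+2m\epsilon^2$ values.

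If $Z(\theta)=Z(\theta')$, each of the two indicators in the definition of $f$ differs on fewer than $\epsilon^{-2}$ actions of the batch. The two mean vectors are then within Euclidean distance $3$, and the observation laws are within KL divergence $9/2$. Consequently,
$$I(\theta;Y_{1:m})\le H(Z)+I(\theta;Y_{1:m}\mid Z)\le\log(1+2m\epsilon^2)+\frac92\le\log(64C^2)+\frac92+\frac{m\epsilon^2}{32C^2}.$$
The last step uses $\log(1+x)\le\log D+x/D$ for $D\ge1$. By the chain rule, the information in the whole transcript is at most
$$\big(\log(64C^2)+9/2\big)\,\mathbb E[B]+H/8.$$

**Conclusion.** Every action other than $\theta$ has gap at least $\epsilon$. If the regret is at most $C\sqrt{HT}=\epsilon T/2$, the action in a uniformly random round equals $\theta$ with probability at least $1/2$. By Fano's inequality, the transcript carries information at least $\frac12\log n-\log2\ge H/4$. Therefore
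$$\mathbb E[B]\ge\frac H{8\,(\log(64C^2)+9/2)}.\tag{20}$$

### B.2 The horizon term

Let $\alpha_j=4^{4^j}$ and $t_j=T/\alpha_j$. Let $J$ be the number of integers $j\ge1$ with $t_{j+1}\ge1$, so that $J\ge\log_4\log_4T-2$. For $j\in[J]$, put $d_j=1/(2\sqrt{t_{j+1}})$.

There are two actions, with means $1/2$ and $1/2+\theta$. The prior gives mass $2^{-j-2}$ to each of $\theta=\pm d_j$. The remaining mass, which is at least $1/2$, goes to $\theta=0$. The entropy is at most $2\log2+1/e<2$.

**Information ratio.** Given $\rho$, let $\pi$ be the law of an optimal action $A^\star$. Two applications of Cauchy–Schwarz and (3) give
$$\Delta_\rho(\pi)=\sum_a\mathbb E_\rho\big[\mathbf 1\{A^\star=a\}(f_\theta(a)-\mathbb E_\rho f_\theta(a))\big]\le\Big(2\sum_a\pi(a)\mathrm{Var}_\rho f_\theta(a)\Big)^{1/2}\le3\sqrt{G_\rho(\pi)}.$$

**The cost of skipping a scale.** Let $E_j$ be the event that no batch ends at a time in $(t_{j+1},t_j)$. This event is determined by the learner's randomness and the first $\lfloor t_{j+1}\rfloor$ observations. On $E_j$, so are the first $\lceil t_j\rceil$ actions.

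Let $L_\pm$ be the likelihood ratios of those observations under $\pm d_j$ with respect to $\theta=0$. Each action has gap $d_j$ under exactly one of the two signs. Therefore
$$\mathbb E[\mathsf{Reg}\mid d_j]+\mathbb E[\mathsf{Reg}\mid-d_j]\ge d_jt_j\,\mathbb E_0[\mathbf 1_{E_j}\min(L_+,L_-)].$$
For Gaussian observations, $L_+L_-\ge\exp(-d_j^2t_{j+1})=e^{-1/4}$. Hence
$$\mathbb E_0\frac1{\min(L_+,L_-)}\le e^{1/4}\,\mathbb E_0[L_++L_-]<3.$$
Cauchy–Schwarz gives $\mathbb E_0[\mathbf 1_{E_j}\min(L_+,L_-)]\ge\mathbb P_0(E_j)^2/3$. Since $d_jt_j=\alpha_j\sqrt T/2$, the regret assumption implies
$$C\sqrt{HT}\ge\frac{2^{-j}\alpha_j\sqrt T}{24}\,\mathbb P_0(E_j)^2.$$

**Conclusion.** Because $2^{-j}\alpha_j\ge2^j$, we have $\mathbb P_0(E_j)\le1/2$ for all $j\ge j_0:=\log_2(96C\sqrt H)$. The intervals $(t_{j+1},t_j)$ are disjoint, so
$$\mathbb E[B]\ge(J-j_0)/4.\tag{21}$$
If $J<2j_0$, then $\log\log T$ is at most a $C$-dependent multiple of $H$, and (20) proves the theorem. Otherwise, choose the instance that gives the larger of (20) and (21). ∎

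## C Proof of Proposition 1

**Construction.** Put
$$L=256B_0,\qquad s_0=\lceil2L\log(8T)\rceil,\qquad n=8Ts_0,\qquad h=1+\log n,\qquad\epsilon=(Lh)^{-1/2}.$$
A model consists of an index $i^\star\in[n]$ and levels $z_1,\dots,z_n\in[L/4]$. The prior is uniform. There are two kinds of actions, both with deterministic observations.

- A *guess* $i\in[n]$ returns the reward $\epsilon\mathbf 1\{i=i^\star\}$.
- A *query* $S\subseteq[n]$ with $|S|\ge2$ has reward zero and returns the first $\lceil|S|/L\rceil$ elements of $S\setminus\{i^\star\}$. Elements are ordered by index if $|S|\le s_0$, and lexicographically by $(z_i,i)$ otherwise. We call queries of the second type *large*.

The optimal action is the guess $i^\star$, which takes $n=T^{O(1)}$ values.

**Information ratio.** Fix $\rho$, and let $q$ be the law of $i^\star$. For a fixed action, let $p_i$ be the law of the observation given $i^\star=i$, and let $p=\sum_iq_ip_i$. By Cauchy–Schwarz,
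$$\Big(\sum_iq_i\sqrt{p_i(y)}\Big)^2\le p(y)\sum_{i:\,p_i(y)>0}q_i.$$
Thus $G^\star_\rho$ is at least the expected $q$-mass of the indices ruled out by the observation.

Sort the masses as $q_{(1)}\ge\dots\ge q_{(n)}$. Since $\sum_{m\le n}1/m\le h$, some $m$ satisfies $mq_{(m)}\ge1/h$.

If $m\ge2$, query the $m$ most likely indices. The answer rules out mass at least $1/(Lh)=\epsilon^2$, and the regret is $\epsilon$. If $m=1$, guess the most likely index. Then
$$G^\star_\rho\ge2q_{(1)}(1-q_{(1)})\ge\epsilon^2(1-q_{(1)})^2=\Delta_\rho^2.$$
In both cases the ratio is at most one.

**A null run.** Fix the learner's randomness. Consider a *null run* with the same levels but no distinguished index, so that every guess earns zero and nothing is removed from a query. Let $F_b$ be the event that, for every $b'\le b$, all large queries in batch $b'$ return only elements of level at most $b'$.

By induction, $F_b$ is determined by $(\min\{z_i,b+1\})_{i\in[n]}$. On $F_b$, so are the answers in the first $b$ batches, and hence the queries in batch $b+1$.

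Condition on these truncated levels and on $F_b$. Each element of a large query $S$ in batch $b+1$ independently has level at most $b+1$ with probability at least $4/L$. By the Chernoff bound, at least $2|S|/L\ge\lceil|S|/L\rceil$ elements do, except with probability
$$e^{-|S|/(2L)}\le\frac1{8T}.$$
There are at most $T$ queries, so $\mathbb P(F_{8B_0})\ge7/8$.

**Comparison with the real run.** Let $X$ be the set of indices guessed or returned in the first $8B_0$ batches of the null run. On $F_{8B_0}$, it consists of indices of level at most $8B_0$, together with at most $Ts_0$ others. The index $i^\star$ is uniform and independent of the null run. Hence
$$\mathbb P(i^\star\in X)\le\frac18+\frac{8B_0}{L/4}+\frac{Ts_0}n=\frac38.$$
If $i^\star\notin X$, the real and null runs agree for the first $8B_0$ batches.

Now average over the learner's randomness. By Markov's inequality, the real run uses more than $8B_0$ batches with probability at most $1/8$. With probability at least $1/2$, it therefore never guesses $i^\star$. We conclude that
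$$\mathbb E[\mathsf{Reg}]\ge\frac{\epsilon T}2\gtrsim\frac T{\sqrt{B_0\log T}}.\qquad∎$$
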